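\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\HypoE}{\mathrm{HypoE}}

\title{A short proof of Yanev's characterization of the exponential
distribution via exponentially modified Erlang distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_{n+1}$ be independent copies of a non-negative random
variable $X$ that is not almost surely zero, and let $w>0$, $w\ne1$. Yanev
characterized the exponential distribution through the sum
$X_1+\cdots+X_n+wX_{n+1}$, assuming a density and Cram\'er's condition. We
give a short proof that needs neither assumption. The underlying equation for
the Laplace transform contains a geometric sum as a factor. After this factor
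is cancelled, the equation no longer depends on $n$ and is solved by taking a
single limit.
\end{abstract}

\section{Introduction and main results}

A process that runs through independent exponential stages with rates
$\lambda_1,\ldots,\lambda_m$ has a total duration whose law is called
\emph{hypoexponential} and is denoted by $\HypoE(\lambda_1,\ldots,\lambda_m)$.
If all rates but one coincide, this law is an \emph{exponentially modified
Erlang distribution}. We are concerned with the converse problem of
recognizing exponential stages from their sum.

For a non-negative random variable $X$, let $\Phi(t)=\E[e^{-tX}]$, $t\ge0$, be
its Laplace transform (LT). We use the standard fact that a distribution on
$[0,\infty)$ is determined by its LT \cite[Section XIII.1]{F71}. Thus $X$ is
exponential with rate $\lambda>0$, written $X\sim\Exp(\lambda)$, exactly when
$\Phi(t)=(1+t/\lambda)^{-1}$.

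Arnold and Villase\~nor \cite{AV13} showed that, among non-negative variables
with a density and a finite mean, only the exponential ones satisfy
\begin{equation}\label{AV}
\Phi(t)\Phi(t/2)=2\Phi(t)-\Phi(t/2),\qquad t>0.
\end{equation}
Yanev \cite{Y20b} extended this to any number of summands with distinct
positive weights under Cram\'er's condition, that is, $\E[e^{tX}]<\infty$ for
some $t>0$. Rastegar and Roitershtein \cite{RR25} gave a shorter argument, a
recursion on the moments, which also admits distinct weights of either sign
subject to a non-degeneracy condition.

Repeated weights were taken up by Yanev in \cite{Y22}. For independent copies
$X_1,\ldots,X_{n+1}$ of $X$, put
\[
S=X_1+\cdots+X_n+wX_{n+1},\qquad n\ge1,\quad w>0,\quad w\ne1.
\]
The theorem of \cite{Y22} states that, for a non-negative and absolutely
continuous $X$ satisfying Cram\'er's condition, $X\sim\Exp(\lambda)$ if and
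only if $S\sim\HypoE(\lambda,\ldots,\lambda,\lambda/w)$. Its proof works with
a second form of the condition on $S$, in which $\lambda$ does not appear:
\begin{equation}\label{main}
A(t)B^n(t)=A(t)-\sum_{k=1}^{n}B^k(t),\qquad t>0,
\end{equation}
where
\[
A(t)=(w-1)\Phi(wt),\qquad B(t)=\frac{w-1}{w}\,\Phi(t).
\]
Equation \eqref{main} represents the law of $S$ as a signed mixture of the
laws of $wX$ and of $X_1+\cdots+X_k$, $1\le k\le n$. For $n=1$ and $w=1/2$ it
is \eqref{AV}. The two forms of the condition are not equivalent a priori, so
we prove the characterization for both.

\begin{theorem}
Fix an integer $n\ge1$ and a real number $w>0$, $w\ne1$. Let $X$ be a
non-negative random variable with $\Prob(X=0)<1$.
\begin{enumerate}
\item[\rm(i)] $X\sim\Exp(\lambda)$ for some $\lambda>0$ if and only if
\eqref{main} holds.
\item[\rm(ii)] For each $\lambda>0$, $X\sim\Exp(\lambda)$ if and only if
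$S\sim\HypoE(\lambda,\ldots,\lambda,\lambda/w)$, where the rate $\lambda$
occurs $n$ times.
\end{enumerate}
\end{theorem}

An absolutely continuous $X$ has $\Prob(X=0)=0$, so this contains the theorem
of \cite{Y22}. The variable $X=0$ must be excluded from (i), since
$\Phi\equiv1$ solves \eqref{main}.

The argument in \cite{Y22} expands $1/\Phi$ in a power series and finds the
coefficients by induction, using the general Leibniz rule and binomial
identities. We replace all of this by the observation that \eqref{main}
factors, which we have not found in the literature. The other ingredients are
known. The passage to $1/\Phi$ is taken from \cite{Y20a,Y20b,Y22}. Iterating a
change of scale toward the origin is a classical device, familiar from
P\'olya's characterization of the normal law; for its use on a problem of
Arnold and Villase\~nor, see \cite[proof of Theorem 4.1]{Y20a}. Part (ii) is
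an instance of the problem of recovering a distribution from that of a linear
form, studied in general by Belomestny \cite{B03}.

Section 2 contains two lemmas, from which the Theorem is deduced in Section 3.
Section 4 compares the proof with arguments based on derivatives at zero.

\section{Auxiliary results}

The assumptions of the Theorem are in force throughout. They imply that $\Phi$
is positive, continuous and strictly decreasing on $[0,\infty)$, with
$\Phi(0)=1$. Define the continuous function
\[
g(t)=\frac1t\left(\frac1{\Phi(t)}-1\right),\qquad t>0.
\]
Then $X\sim\Exp(\lambda)$ if and only if $g\equiv1/\lambda$.

\begin{lemma}\label{factor}
Equation \eqref{main} holds if and only if $g(wt)=g(t)$ for all $t>0$.
\end{lemma}

\begin{proof}
Since $1-B^n=(1-B)(1+B+\cdots+B^{n-1})$, we have
\begin{equation}\label{fact}
A-AB^n-\sum_{k=1}^nB^k=(1+B+\cdots+B^{n-1})(A-AB-B).
\end{equation}
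The first factor is a non-zero polynomial in the strictly monotone function
$B$, so it vanishes for at most finitely many $t$. By continuity, \eqref{main}
is therefore equivalent to $A-AB-B\equiv0$. Finally, $AB$ never vanishes, and
\[
\frac{A-AB-B}{AB}
=\frac1{w-1}\left(\frac{w}{\Phi(t)}-(w-1)-\frac1{\Phi(wt)}\right)
=\frac{wt}{w-1}\,\bigl(g(t)-g(wt)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{scale}
Let $f:(0,\infty)\to\mathbb R$ satisfy $f(wt)=f(t)$ for all $t>0$, and let
$f(t)\to c\in[0,\infty]$ as $t\downarrow0$. Then $c$ is finite and
$f\equiv c$.
\end{lemma}

\begin{proof}
With $r=\min(w,1/w)<1$, we have $f(t)=f(r^kt)\to c$ as $k\to\infty$.
\end{proof}

\section{Proof of the theorem}

(i) If $X$ is exponential, then $g$ is constant, and Lemma \ref{factor} gives
\eqref{main}. Conversely, \eqref{main} gives $g(wt)=g(t)$ by the same lemma.
By monotone convergence,
\[
g(t)=\frac{1-\Phi(t)}{t\,\Phi(t)}
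=\frac1{\Phi(t)}\,\E\left[\int_0^Xe^{-tu}\,du\right]
\longrightarrow\E[X]\in(0,\infty]\qquad\text{as }t\downarrow0.
\]
By Lemma \ref{scale}, $\E[X]$ is finite and $g\equiv\E[X]$. Hence
$X\sim\Exp(1/\E[X])$.

\medskip\noindent
(ii) Put $h(t)=\log[(1+t/\lambda)\Phi(t)]$, so that $X\sim\Exp(\lambda)$ if
and only if $h\equiv0$. The LT of $S$ is $\Phi^n(t)\Phi(wt)$, and that of
$\HypoE(\lambda,\ldots,\lambda,\lambda/w)$ is
$(1+t/\lambda)^{-n}(1+wt/\lambda)^{-1}$. They agree if and only if
\begin{equation}\label{h}
h(wt)=-n\,h(t),\qquad t>0.
\end{equation}
This certainly holds when $h\equiv0$. Conversely, assume \eqref{h}. If $n=1$,
Lemma \ref{scale} applies to $f=|h|$ with $c=0$ and gives $h\equiv0$. If
$n\ge2$, fix $t>0$, iterate \eqref{h}, and use $\Phi\le1$ to get
\[
(-1)^kh(t)=\frac{h(w^kt)}{n^k}
\le\frac{\log(1+w^kt/\lambda)}{n^k}=O\!\left(\frac{k}{n^k}\right).
\]
Letting $k\to\infty$ through even values and then through odd values, we
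obtain $h(t)=0$. \qed

\section{Concluding remarks}

The factorization \eqref{fact} shows that the equations \eqref{main} for
$n=1,2,\ldots$ all impose the same condition on $X$. It also settles a case
that the power series argument misses. Write $v=w/(w-1)$. In \cite{Y22}, the
$j$th Taylor coefficient of $1/\Phi$, $j\ge2$, is shown to vanish by dividing
by a number equal to $(w-w^j)(v^n-1)$, and Lemma 2(ii) of that paper asserts
that this number is non-zero. However, it is zero for every $j$ when $w=1/2$
and $n$ is even, because then $v=-1$. These are precisely the parameters for
which the first factor in \eqref{fact} vanishes at $t=0$, the point where the
derivatives are taken. An isolated zero does no harm in Lemma \ref{factor}, so
the characterization is true in this case as well.

Part (ii) can also be obtained by the classical comparison of cumulants, at
the price of appealing to the moment problem. If $S$ has the stated
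hypoexponential law, then $0\le X_1\le S$ shows that $X$ has all moments. The
relation $\kappa_j(S)=(n+w^j)\kappa_j(X)$ between the cumulants then forces
these moments to be those of $\Exp(\lambda)$, a law determined by its moments.
This reasoning does not give part (i), where the law of $S$ is not prescribed
and no moments are available in advance.

\end{document}
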